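# Bit Databases Are as Hard as Real Ones for Private Linear Queries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the expected $\ell_2^2$ error needed to answer $d$ linear queries under pure differential privacy. Bhaskara, Dadush, Krishnaswamy and Talwar [BDKT12] approximate the optimum within $O(\log^2 d)$, and show that noise independent of the database is near optimal. Their lower bounds concern mechanisms defined on all of $\mathbb R^n$. They ask whether some queries become easier when the database is an integer histogram.

We show that for $\varepsilon=1$, no query matrix becomes easier by more than an absolute constant factor. This holds even if the mechanism is defined only on $\{0,1\}^n$, and has to be accurate only on a uniformly random input. The general bounds previously available for bit databases lose polylogarithmic factors. For $\varepsilon<1$ the same conclusion holds with entries in $\{0,\lceil1/\varepsilon\rceil\}$. Examples show that entries of this order are needed, and that the statement fails for large $\varepsilon$ and for $\ell_\infty$ error.

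The main tool is a packing bound for *paths* of bit databases. We combine it with partial coloring, duality of covering numbers, and a small ball estimate for Brownian motion.

**Keywords:** Differential privacy, linear queries, lower bounds, metric entropy

## 1. INTRODUCTION

Many private datasets consist of one bit per item: an edge is present or absent, or an event did or did not occur on a given day. This is the setting of the reconstruction attacks of Dinur and Nissim [DN03]. The geometric theory of differential privacy [DMNS06], developed in [HT10, BDKT12], instead treats the database as an arbitrary real vector. Its lower bounds are free to use fractional and very large entries. It is therefore conceivable that a mechanism designed for bits does much better than the theory predicts. We show that it cannot.

The queries are the rows of a real $d\times n$ matrix $F$, and the true answer on a database $x$ is $Fx$.

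**Definition 1.1.** *A mechanism $M$ with outputs in $\mathbb R^d$ is $\varepsilon$-differentially private on a domain $\mathcal D\subseteq\mathbb R^n$ if*
$$\Pr[M(x)\in E]\le e^{\varepsilon\|x-x'\|_1}\Pr[M(x')\in E]$$
*for all $x,x'\in\mathcal D$ and all measurable $E$.*

On $\{0,1\}^n$ this is the usual definition with respect to Hamming distance.

**Error of the Mechanism.** Let $\mathrm{err}_\varepsilon(F,\mathcal D)$ be the infimum of $\sup_{x\in\mathcal D}\mathbb E\|M(x)-Fx\|_2^2$ over such mechanisms. We also need a benchmark for *oblivious* noise. Let $\mathrm{obl}(F)$ be the infimum of $\mathbb E\|X\|_2^2$ over random vectors $X$ whose density $p$ on the column span of $F$ is positive and satisfies
$$|\ln p(y+Fz)-\ln p(y)|\le\|z\|_1\quad\text{for all }y,z. \tag{1}$$
The mechanism $Fx+X/\varepsilon$ is $\varepsilon$-differentially private on $\mathbb R^n$. So for every domain,
$$\mathrm{err}_\varepsilon(F,\mathcal D)\le\mathrm{err}_\varepsilon(F,\mathbb R^n)\le\mathrm{obl}(F)/\varepsilon^2. \tag{2}$$

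**Our Results.** Our main theorem reverses these inequalities for bit databases and constant $\varepsilon$.

**Theorem 1.2.** *There is an absolute constant $C$ with the following property. Let $F$ be any real matrix, let $\varepsilon>0$, and let $M$ be $\varepsilon$-differentially private on $\{0,1\}^n$. If $x$ is uniform in $\{0,1\}^n$, then*
$$\mathbb E\|M(x)-Fx\|_2^2\ \ge\ e^{-C(1+\varepsilon)}\,\mathrm{obl}(F).$$

**Corollary 1.3.** *Let $0<\varepsilon\le1$ and $R=\lceil1/\varepsilon\rceil$. For every $F$ and every domain $\mathcal D\supseteq\{0,R\}^n$, the three quantities in (2) agree up to absolute constant factors.*

Taking $\varepsilon=1$ gives three consequences for bit databases.

1. Every lower bound on $\mathrm{err}_1(F,\mathbb R^n)$ holds for uniformly random bits, up to a constant. This includes the sum of volume bounds over orthogonal subspaces [BDKT12, Theorem 4.2]. Likewise, the $O(\log^2d)$ guarantee of [BDKT12] holds against mechanisms tailored to bits.
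2. Oblivious noise is optimal on $\{0,1\}^n$ up to a constant. The symmetrization of [BDKT12] cannot be applied here, because it averages the mechanism over an unbounded family of translates.
3. Up to a constant, the optimal error on bits depends only on the body $K=FB_1^n$, since condition (1) does. In particular, repeating columns any number of times changes it by at most a constant factor.

### A Note about the Model

The question left open in [BDKT12] compares $\mathbb R^n$ with $\mathbb Z_+^n$. Corollary 1.3 covers that case for all $\varepsilon\le1$. Our concern is the much smaller domain $\{0,1\}^n$, in which every database lies on the boundary in every coordinate.

The restrictions in our statements are needed, as we check in Section 7.3. The entries must reach order $1/\varepsilon$, and the loss must be exponential in $\varepsilon$ when $\varepsilon$ is large. For $\ell_\infty$ error, bits can be easier than reals by a factor $\Omega(\log n)$.

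### Open Problems

Our constant $C$ is very large, and we have not tried to optimize it. It would be interesting to know the true worst-case ratio at $\varepsilon=1$. We do not know which other error norms admit a dimension-free comparison. Nor do we determine the error on $\{0,1\}^n$ itself as $\varepsilon\to0$.

### Related Work

Hardt and Talwar [HT10] introduced the volume lower bound over $\mathbb R^n$, and extended it to integer histograms for sufficiently small $\varepsilon$. De [De11] removed the need for fractional databases for random counting queries.

For arbitrary queries on bits, Muthukrishnan and Nikolov [MN12] proved lower bounds through hereditary discrepancy. The closest result to ours is due to Nikolov, Talwar and Zhang [NTZ13]. They showed that a bound of this kind is within $O(\log(n/d)\,\mathrm{polylog}\,d)$ of the pure optimum over $\mathbb R^n$. Discrepancy bounds also apply to $(\varepsilon,\delta)$-privacy. For random queries and constant $\delta$, that notion is cheaper by a factor of order $\log(n/d)$ [HT10], so such bounds cannot give Theorem 1.2.

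Reductions to oblivious noise appear in work of Edmonds, Nikolov and Ullman [ENU20] on approximate privacy for large datasets. Bairaktari, Dahl and Larsen [BDL26] use one in their lower bounds for prefix sums of a bit stream.

Several of our tools are borrowed. McGregor et al. [MMP+10] observed that the posterior of a private mechanism is a strong form of Santha–Vazirani source. Partial coloring by pigeonhole is due to Beck [Bec81], and rounding one binary digit at a time to Lovász, Spencer and Vesztergombi [LSV86]. The link between metric entropy and Gaussian small ball probabilities goes back to Kuelbs and Li [KL93].

### Techniques

We compare both sides of Theorem 1.2 with the rate $\lambda$ at which Brownian motion leaves the polar of $K$. A short calculation gives $\mathrm{obl}(F)\le9\lambda$ (Section 3). The work lies in bounding $\lambda$ by the error of a mechanism on bits.

The usual packing argument counts nearby databases with distant answers. We count *sequences* of bit databases that make $S$ bit flips in total, and show that only $e^{O(S)}$ of them can have well separated answer sequences (Section 4). The proof tracks the entropy of the current database plus a random integer vector. The bulk of this vector is built from the mechanism on bits, and its rare large entries are handled by a small multiple of the oblivious noise. Because the path stays in the cube, it cannot push a typical entry into the rare range.

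Partial coloring extends the bound to paths in $[0,1]^n$, which form a convex set (Section 5). By duality, it follows that Brownian motion is reasonably likely to make few large oscillations along the columns of $F$. This is weaker than staying in the polar of $K$, and the difference reflects the boundedness of the databases. Section 6 closes the gap using log-concavity.

The outcome is an inequality of the form $\lambda\le O(\text{error on bits})+\lambda/4$, where the last term pays for the oblivious noise we used.

## 2. PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean norm, $B_2$ for its unit ball, and $f_1,\dots,f_n$ for the columns of $F$. We may assume that $F$ has rank $d\ge1$, since projecting answers onto the column span preserves privacy and does not increase error. Entropy $H$ and mutual information $I$ are measured in nats.

**Definition 2.1.** *An $\varepsilon$-source is a distribution $\mu$ on $\{0,1\}^n$ such that $\mu(u)\le e^\varepsilon\mu(u')$ whenever $u,u'$ differ in one bit. We put $\mathrm{Var}_\mu(F)=\mathbb E_\mu\|Fu-\mathbb E_\mu Fu\|^2$.*

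We will prove the following statement, which does not mention mechanisms.

**Theorem 2.2.** *Every $\varepsilon$-source satisfies $\mathrm{Var}_\mu(F)\ge e^{-C(1+\varepsilon)}\mathrm{obl}(F)$, for an absolute constant $C$.*

This implies Theorem 1.2. By Bayes' rule, the conditional law of a uniform $x$ given $M(x)$ is almost surely an $\varepsilon$-source. The conditional mean squared error is at least the conditional variance of $Fx$.

### 2.1 Convex Geometry

Let $\mathcal N(A,B)$ be the least number of translates of $B$ that cover $A$. Let $\Gamma^\circ$ denote the polar of a body $\Gamma$, and $\gamma$ the standard Gaussian measure. We use five known results.

**Fact 2.3 (Duality of entropy [AMS04]).** There is an absolute constant $A\ge1$ such that every symmetric convex body $\Gamma$, in any dimension, satisfies $\ln\mathcal N(B_2,A\Gamma^\circ)\le A\ln\mathcal N(\Gamma,B_2)$.

**Fact 2.4 (Gaussian isoperimetry [Bor75]).** If $\gamma(E)\ge e^{-\rho^2/2}$, then $\gamma(E+\rho B_2)\ge1/2$.

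**Fact 2.5 (Anderson's inequality [And55]).** Translating a closed symmetric convex set cannot increase its measure under a centered Gaussian measure. This includes Wiener measure.

**Fact 2.6 (Borell's lemma [Bor74]).** Let $\nu$ be a log-concave probability measure, such as Wiener measure conditioned on a closed convex set. If $E$ is closed, symmetric and convex with $\nu(E)=1-\delta>0$, then $\nu((tE)^c)\le(\delta/(1-\delta))^{(t+1)/2}$ for $t\ge1$.

**Fact 2.7 (Brascamp–Lieb [BL76]).** Let $Y$ have density proportional to $e^{-V}$, where $V$ is smooth with positive definite Hessian. Then $\mathbb E\|Y-\mathbb EY\|^2\le\mathbb E\,\mathrm{tr}\,(\nabla^2V(Y))^{-1}$.

### 2.2 Brownian Motion in the Polar Body

Let $\Omega=\{z:|\langle f_i,z\rangle|<1\text{ for all }i\}$, a bounded open convex set. Let $\lambda>0$ be the first Dirichlet eigenvalue of $-\frac12\Delta$ on $\Omega$. Its eigenfunction $\psi$ is smooth, positive and even, and tends to zero at the boundary. It is also log-concave [BL76].

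Let $\xi(t)$ be standard Brownian motion in $\mathbb R^d$ started at $0$, and put
$$\theta_i(t)=\langle f_i,\xi(t)\rangle,\qquad P_T(c)=\Pr\big[\,|\theta_i(t)|\le c\text{ for all }i\text{ and }t\le T\,\big].$$
The classical exit time asymptotics (see [PS78]) and Brownian scaling give
$$\lim_{T\to\infty}-\tfrac1T\ln P_T(c)=\lambda/c^2. \tag{3}$$

## 3. AN OBLIVIOUS MECHANISM

We first record an auxiliary noise distribution. It serves both as the benchmark and as an ingredient of the lower bound. We make no claim about sampling it efficiently.

**Lemma 3.1.** *There is a random vector $X$ with mean zero whose density satisfies (1), such that $\mathbb E\|X\|^2\le9\lambda$. In particular $\mathrm{obl}(F)\le9\lambda$.*

**Proof:** The function $W=-\ln\psi$ is convex, tends to infinity at $\partial\Omega$, and satisfies $\Delta W=2\lambda+\|\nabla W\|^2$. For small $\eta>0$ let $U(z)=W(z)+\frac\eta2\|z\|^2$. For each $y$, the function $U-\langle y,\cdot\rangle$ has a unique minimum in $\Omega$. So $\nabla U$ is a diffeomorphism from $\Omega$ onto $\mathbb R^d$.

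The Legendre transform $V$ of $U$ is therefore smooth. It is even, and grows at least linearly. Writing $z=\nabla V(y)\in\Omega$, we have
$$\mathrm{tr}\,(\nabla^2V(y))^{-1}=\Delta U(z)=2\lambda+\eta d+\|y-\eta z\|^2.$$
Let $Y$ have density proportional to $e^{-2V}$. Then $\mathbb EY=0$, and $v=\mathbb E\|Y\|^2$ is finite. Fact 2.7 gives
$$v\le\lambda+\tfrac12\eta d+\tfrac12\big(\sqrt v+\eta\,\mathrm{diam}\,\Omega\big)^2.$$
Thus $v\le2\lambda+o(1)$ as $\eta\to0$, and we fix $\eta$ with $v\le9\lambda/4$. The log-density of $X=2Y$ has gradient $-\nabla V(y/2)\in\Omega$, which gives (1). ∎

## 4. A PACKING BOUND FOR PATHS

Fix an $\varepsilon$-source $\mu$ and a parameter $L\ge3$, to be chosen at the end. Set
$$q=\frac1{1+e^\varepsilon},\qquad m=\Big\lceil\frac{8\ln L}{q}\Big\rceil,\qquad a^2=m\,\mathrm{Var}_\mu(F)+\frac{9\lambda}{L^2},\qquad\kappa=4\varepsilon+12. \tag{4}$$
Note that $qm\ge8$ and $m\le18e^\varepsilon\ln L$.

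Fix also $T>0$ and a positive integer $N$. A *path* is a sequence $x=(x_1,\dots,x_N)$ in $\mathbb R^n$, with the convention $x_0=0$. It is *binary* if every $x_t$ lies in $\{0,1\}^n$. Its length and its image are
$$\mathrm{len}(x)=\sum_{t=1}^N\|x_t-x_{t-1}\|_1,\qquad \mathbf Fx=\sqrt{T/N}\,(Fx_1,\dots,Fx_N)\in\mathbb R^{dN}.$$

**Theorem 4.1.** *Let $r=4a\sqrt T$. For every $S\ge0$, the images of the binary paths of length at most $S$ can be covered by $e^{\kappa(S+1)}$ balls of radius $r$.*

It is essential that $\kappa$ does not depend on $L$, and that nothing depends on $N$.

### 4.1 Extending the source beyond the cube

Call an integer *central* if it lies in $[qm/2,\ m-qm/2]$.

**Lemma 4.2.** *There are jointly distributed $b\in\mathbb Z^n$ and $Y\in\mathbb R^d$, with $H(b)<\infty$, having the following properties.*

1. *$\mathbb E\|Fb-Y\|^2\le a^2$.*
2. *Each $b_i$ is central with probability at least $1-2/L$.*
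3. *For all $v\in\mathbb Z^n$ and all $i$, the quantity $\big|\ln\Pr[b=v+e_i\mid Y]-\ln\Pr[b=v\mid Y]\big|$ is at most $2\varepsilon+2L$. It is at most $2\varepsilon+2$ if $v_i$ or $v_i+1$ is central.*

**Proof:** Let $s$ be the sum of $m$ independent samples from $\mu$. Let $g_1,\dots,g_n$ be independent with $\Pr[g_i=k]=2^{-k-1}$ for $k\ge0$. Put $w_i=g_i$ if $s_i=m$, put $w_i=-g_i$ if $s_i=0$, and put $w_i=0$ otherwise. With an independent $X$ from Lemma 3.1, define
$$b=s+w,\qquad Y=F\,\mathbb Es+Fw+X/L.$$
Then $Fb-Y=F(s-\mathbb Es)-X/L$, which gives the first property.

Each $s_i$ is binomial with success probability in $[q,1-q]$. By the Chernoff bound it fails to be central with probability at most $2e^{-qm/8}\le2/L$. If it is central then $b_i=s_i$. This gives the second property.

For the third, observe that $b$ determines $s$, by clipping to $[0,m]$, and hence $w$. Write $P$ for the law of $s$. The joint density of $(b,Y)$ is positive and proportional to
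$$P(s)\cdot\prod_{i:\,s_i\in\{0,m\}}2^{-|w_i|-1}\cdot p\big(L(y-F\,\mathbb Es-Fw)\big).$$
Consider increasing the $i$th coordinate of $b$ from $k$ to $k+1$.

If $k<0$ or $k\ge m$, only $w_i$ changes. By (1), the logarithm of the density changes by at most $\ln2+L\le2L$.

If $0\le k<m$, only $s_i$ changes. An $m$-tuple of bit vectors with sum $s$ has $m-k$ zeros in coordinate $i$, and a tuple with sum $s+e_i$ has $k+1$ ones there. Flipping one such bit changes the probability of a tuple by a factor in $[e^{-\varepsilon},e^\varepsilon]$. Double counting gives
$$e^{-\varepsilon}\le\frac{(k+1)\,P(s+e_i)}{(m-k)\,P(s)}\le e^\varepsilon.$$
The middle factor of the density changes only if $k\in\{0,m-1\}$, and then by a factor of $2$. So the logarithm changes by at most
$$\varepsilon+\ln(2m)\le2\varepsilon+\ln(36\ln L)\le2\varepsilon+2L.$$

Finally, suppose $k$ or $k+1$ is central. Then $0<k<m-1$, and both $k+1$ and $m-k$ lie in $[qm/2,m]$. The change is then at most $\varepsilon+\ln(2/q)\le2\varepsilon+2$. ∎

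### 4.2 The information in a noisy path

**Lemma 4.3.** *Let $x$ be a random binary path of length at most $S$. Let $Z=\beta\,\mathbf Fx+G$, where $\beta>0$ and $G$ is an independent standard Gaussian vector. Then*
$$I(x;Z)\le(2\varepsilon+6)S+\tfrac12\beta^2a^2T.$$

**Proof:** Take $(b,Y)$ from Lemma 4.2, independent of $(x,G)$. Write $Z_t=\beta'Fx_t+G_t$, where $\beta'=\beta\sqrt{T/N}$. We track the finite quantities
$$H_t=H(x_t+b\mid Y,Z_{\le t}),\qquad H_t^-=H(x_t+b\mid Y,Z_{<t}).$$

*Moving the database.* Consider the conditional law
$$\phi(v)=\Pr[x_{t-1}+b=v\mid Y,Z_{<t}]=\sum_{z\in\{0,1\}^n}\Pr[x_{t-1}=z\mid Z_{<t}]\,\Pr[b=v-z\mid Y].$$
Move $v$ from $x_{t-1}+b$ to $x_t+b$, one coordinate at a time. A step in coordinate $i$ is between the values $b_i$ and $b_i+1$. In each term of the sum, $v_i-z_i$ therefore moves between two consecutive integers, one of which is $b_i$. This is where we use that the path is binary.

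By Lemma 4.2, the step changes $\ln\phi$ by at most $2\varepsilon+2$ if $b_i$ is central, and by at most $2\varepsilon+2L$ in any case. Since $b$ is independent of $x$, the expected change given $x$ is at most $2\varepsilon+2+2L\cdot(2/L)$. Entropy is at most cross entropy, so
$$H_t^-\le\mathbb E[-\ln\phi(x_t+b)]\le H_{t-1}+(2\varepsilon+6)\,\mathbb E\|x_t-x_{t-1}\|_1. \tag{5}$$

*Making an observation.* Let $O=(x_t+b,Y)$. By the chain rule,
$$I(x;Z_t\mid Z_{<t})\le I(O;Z_t\mid Z_{<t})+I(x;Z_t\mid O,Z_{<t}).$$
Since $Y$ is independent of $Z$, the first term equals $H_t^--H_t$.

In the second term we may subtract from $Z_t$ the vector $\beta'(F(x_t+b)-Y)$, which is a function of $O$. This leaves $G_t-\beta'(Fb-Y)$, whose second moment is at most $d+\beta'^2a^2$. A Gaussian maximizes differential entropy for a given second moment. So the second term is at most $\frac d2\ln(1+\beta'^2a^2/d)\le\frac12\beta'^2a^2$.

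Combining these bounds with (5) and summing over $t$ gives
$$I(x;Z)\le H_0-H_N+(2\varepsilon+6)S+\tfrac12\beta^2a^2T.$$
Finally, $H_N\ge H(x_N+b\mid Y,Z,x)=H(b\mid Y)=H_0$. ∎

**Proof of Theorem 4.1:** Take a maximal family of binary paths of length at most $S$ whose images are pairwise more than $r$ apart. The balls around these images form a cover. Let $e^k$ be the size of the family, let $x$ be uniform on it, and choose $\beta$ so that $\beta^2r^2/8=k+2$.

Nearest neighbor decoding recovers $x$ from $Z$ except with probability at most $e^ke^{-\beta^2r^2/8}<1/4$. Fano's inequality and Lemma 4.3 give
$$\tfrac34k-\ln2\le(2\varepsilon+6)S+\tfrac14(k+2).$$
Hence $k\le\kappa S+3\le\kappa(S+1)$. ∎

## 5. ROUNDING FRACTIONAL PATHS

Duality requires a convex set. Let $\mathcal P_S$ be the set of paths in $[0,1]^n$ of length at most $S$, and put $Q=\lceil65e^{6\kappa}\rceil$.

**Theorem 5.1.** *The set $\mathbf F\mathcal P_S$ can be covered by $e^{4\kappa S+D}$ balls of radius $35Qr$, where $D$ does not depend on $S$, $T$ or $N$.*

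We round one binary digit at a time, keeping both the error and the length under control. A *segment* is a set $\{i\}\times I$, where $i\in[n]$ and $I\subseteq[N]$ is an interval. We identify it with its indicator path. A union of $h$ disjoint segments is a binary path of length at most $2h$.

**Lemma 5.2.** *Given $h\ge Q$ disjoint segments, there is a combination $\sigma$ of them with coefficients in $\{-1,0,1\}$, at least $h/4$ of which are nonzero, such that $\|\mathbf F\sigma\|\le2Qr$.*

**Proof:** For each length bound, fix a cover from Theorem 4.1. Consider the $Q^h$ labelings $\pi$ of the segments by elements of $[Q]$. The *signature* of $\pi$ records two things for each label $c$. The first is the number $h_c$ of segments with that label. The second is a ball, from the cover for length $2h_c$, that contains the image of their union.

There are at most $2^{h+Q}e^{\kappa(2h+Q)}\le(4e^{3\kappa})^h$ signatures. Since $\sqrt Q>8e^{3\kappa}$, some signature is shared by more than $2^hQ^{h/2}$ labelings. At most $2^hQ^{h/2}$ labelings differ from a given one in $h/2$ or fewer places. So there are $\pi,\pi'$ with the same signature that differ on more than $h/2$ segments.

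For a set $\mathcal A\subseteq[Q]$, use the coefficients $\mathbf 1[\pi\in\mathcal A]-\mathbf 1[\pi'\in\mathcal A]$. A uniformly random $\mathcal A$ makes at least $h/4$ of them nonzero in expectation, so some $\mathcal A$ does. Each label in $\mathcal A$ contributes at most $2r$ to $\|\mathbf F\sigma\|$. ∎

**Lemma 5.3.** *Let $j\ge1$, and let $z$ be a path of length $\ell$ with entries in $\{0,1,\dots,2^j\}$. Then $z=z'+y+e$, where*

- *$y$ is binary, and $\mathrm{len}(y)\le2\cdot8^{-j}\ell+2Q$;*
- *$z'$ has even entries in $[0,2^j]$, and $\mathrm{len}(z')\le\ell+\mathrm{len}(y)$;*
- *$\|\mathbf Fe\|\le16jQr$.*

**Proof:** A *run* is a maximal segment on which $z$ is constant and odd. Each run begins with a jump, so there are at most $\ell$ runs. If there are at least $Q$, apply Lemma 5.2 to them and obtain $\sigma$.

In each coordinate and at each time, the increments satisfy $|\Delta\sigma|\le|\Delta z|$. Indeed, if $\Delta z=0$ then $\Delta\sigma=0$. If $|\Delta z|=1$, only one of the two entries is odd, so $|\Delta\sigma|\le1$. In every case $|\Delta\sigma|\le2$. It follows that
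$$\mathrm{len}(z+\sigma)+\mathrm{len}(z-\sigma)=2\,\mathrm{len}(z).$$
Replace $z$ by the shorter of $z\pm\sigma$. The length does not increase, and the entries stay in $[0,2^j]$. At least a quarter of the runs disappear, and the others are unchanged.

Do this $8j$ times, stopping early if fewer than $Q$ runs remain. The total change $e$ has $\|\mathbf Fe\|\le16jQr$. Since $(3/4)^8<1/8$, at most $8^{-j}\ell+Q$ runs are left. Let $y$ be their union, and subtract it from the current path to get $z'$. ∎

**Proof of Theorem 5.1:** Choose $J\ge1$ with $2^{-J}\sum_i\|f_i\|\le a$. Given $x\in\mathcal P_S$, let $x^J=2^{-J}\lfloor2^Jx+u\rfloor$ entrywise, where $u\in[0,1)$ is a scalar. For uniform $u$, the expected length of $x^J$ equals $\mathrm{len}(x)$. Fix $u$ with $\mathrm{len}(x^J)\le S$. We have $\|\mathbf F(x-x^J)\|\le a\sqrt T\le r$.

For $j=J,\dots,1$, apply Lemma 5.3 to $2^jx^j$. Call the parts $z',y^j,e^j$, and set $x^{j-1}=2^{-j}z'$. Then $x^0$ is binary, and
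$$x^J=x^0+\sum_{j=1}^J2^{-j}y^j+\sum_{j=1}^J2^{-j}e^j.$$
The image of the last sum has norm at most $32Qr$.

The lengths $\ell_j=\mathrm{len}(x^j)$ satisfy $\ell_{j-1}\le(1+2\cdot8^{-j})\ell_j+2^{1-j}Q$. Since $\prod_j(1+2\cdot8^{-j})<2$, every $\ell_j$ is at most $2(S+2Q)$. Therefore
$$\mathrm{len}(x^0)\le2(S+2Q),\qquad\mathrm{len}(y^j)\le4^{1-j}(S+2Q)+2Q.$$
These $J+1$ bounds sum to at most $4S+O(QJ)$.

Now approximate each of $\mathbf Fx^0,\mathbf Fy^1,\dots,\mathbf Fy^J$ using Theorem 4.1. This gives at most $\exp(4\kappa S+O(\kappa QJ))$ possible centers, and adds at most $2r$ to the error. The total error is at most $(32Q+3)r\le35Qr$. ∎

## 6. FROM FEW OSCILLATIONS TO CONFINEMENT

This section does not involve privacy. For an integer $k\ge1$, define a seminorm on continuous functions $\xi:[0,T]\to\mathbb R^d$ by
$$\|\xi\|_{(k)}=\sup\sum_{l=1}^k|\theta_{i_l}(t_l)-\theta_{i_l}(s_l)|.$$
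The supremum is over indices $i_l$ and intervals $[s_l,t_l]\subseteq[0,T]$, where intervals with the same index have disjoint interiors. A bound $\|\xi\|_{(k)}=O(k)$ still allows some $\theta_i$ to travel a distance of order $k$. We show that forbidding such trips costs only a factor $e^{-O(k+n)}$ in probability.

**Theorem 6.1.** *For an absolute constant $C_1$ and all $T$ and $k$,*
$$P_T(421)\ \ge\ e^{-C_1(k+n)}\,\Pr\big[\|\xi\|_{(k)}\le20k\big].$$

**Proof:** Let $E$ be the event on the right, which we may assume has positive probability. It is closed and convex, so the law $\nu$ of $\xi$ conditioned on $E$ is log-concave.

*Step 1: A clock for each column.* The *marks* of $\theta_i$ are the successive times at which it first gets to distance $21$ from its value at the previous mark, starting from its value at time $0$. On $E$ there are fewer than $k$ marks in total. Let $\omega_i(I)$ be the expected number of marks of $\theta_i$ in $I$ under $\nu$. The $\omega_i$ are measures on $[0,T]$ with total mass at most $k$.

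Write $\mathrm{osc}_I\theta_i=\sup_{s,t\in I}|\theta_i(t)-\theta_i(s)|$, which is a seminorm of $\xi$. If an open interval $I$ contains no mark of $\theta_i$, then $\mathrm{osc}_I\theta_i\le42$. So $\nu[\mathrm{osc}_I\theta_i>42]\le\omega_i(I)$. Fact 2.6 with $t=5$ improves this to
$$\nu[\mathrm{osc}_I\theta_i>210]\le8\,\omega_i(I)^3. \tag{6}$$
When $\omega_i(I)>1/2$ the bound is trivial.

*Step 2: Subdividing.* For each $i$, cut $[0,T]$ at the times when $\omega_i([0,t])$ first reaches $1,2,\dots$. This leaves at most $\omega_i([0,T])+1$ open intervals, each of $\omega_i$-mass at most $1$. Call them the *blocks* of $i$. Over all $i$ there are $h\le k+n$ blocks.

Bisect each block repeatedly at medians of $\omega_i$. At level $l$ it has $2^l$ open pieces, some possibly empty, each of mass at most $2^{-l}$. All of these intervals are deterministic.

The *depth* $\tau$ of a block is the least level at which $\theta_i$ oscillates by at most $210$ on every piece. By (6), $\nu[\tau>l]\le8\cdot4^{-l}$, and so
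$$\mathbb E_\nu2^\tau=1+\sum_{l\ge0}2^l\,\nu[\tau>l]\le17.$$
By Markov's inequality, with $\nu$-probability at least $1/2$ the numbers $2^\tau$ sum to at most $34h$ over all blocks.

*Step 3: Pigeonhole.* For such a $\xi$, record the depth of every block. Also record $\lfloor\theta_i\rfloor$ at the endpoints of the pieces at that depth. There are at most $2^{34h}$ choices of depths. Given the depths, there are at most $421^{34h}$ choices of integer parts, because $\theta_i(0)=0$ and consecutive ones differ by at most $210$.

Some record is therefore shared by a set of paths of Wiener measure at least $\frac12\,842^{-34h}\Pr[E]$. For any two paths in this set, the values of each $\theta_i$ differ by at most $210+1+210$ at all times. So the set lies in a translate of $\{\max_i\sup_t|\theta_i(t)|\le421\}$. Fact 2.5 completes the proof. ∎

## 7. PROOF OF THE LOWER BOUND

### 7.1 Passing to the dual

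With $A$ from Fact 2.3, set
$$S=140\,AQ\,a\sqrt\lambda\;T,\qquad k=\lfloor S/2\rfloor. \tag{7}$$

**Lemma 7.1.** *For all sufficiently large $T$,*
$$\Pr\big[\|\xi\|_{(k)}\le20k\big]\ge\tfrac12e^{-A(8\kappa S+2D)}.$$

**Proof:** Take $T$ so large that $S\ge10$ and, by (3), $P_T(1)\ge e^{-2\lambda T}$. Fix $N$, and let $\Gamma=\mathbf F\mathcal P_S-\mathbf F\mathcal P_S$. This is a symmetric convex body in $\mathbb R^{dN}$. By Theorem 5.1 it is covered by $e^{8\kappa S+2D}$ balls of radius $r'=70Qr=280Qa\sqrt T$.

Let $t_j=jT/N$. The normalized increments $g_j=\sqrt{N/T}\,(\xi(t_j)-\xi(t_{j-1}))$ form a standard Gaussian vector $g\in\mathbb R^{dN}$. For every path $x$,
$$\langle g,\mathbf Fx\rangle=\sum_{i,j}x_{j,i}\big(\theta_i(t_j)-\theta_i(t_{j-1})\big)=\sum_{i,j}(x_{j,i}-x_{j-1,i})\big(\theta_i(T)-\theta_i(t_{j-1})\big). \tag{8}$$
Let $\mathcal C=4S\,\Gamma^\circ$. If every $|\theta_i|$ stays at most $1$, the last expression in (8) shows that $g\in\mathcal C$. Hence $\gamma(\mathcal C)\ge e^{-2\lambda T}$. By Fact 2.4,
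$$\gamma(\mathcal C+\rho B_2)\ge\tfrac12\quad\text{for }\rho=2\sqrt{\lambda T}.$$

Apply Fact 2.3 to $\Gamma/r'$. It shows that $\rho B_2$ is covered by $e^{A(8\kappa S+2D)}$ translates of $A\rho r'\,\Gamma^\circ$. By (7), this body is exactly $\mathcal C$. The same number of translates of $2\mathcal C$ cover $\mathcal C+\rho B_2$, and so Fact 2.5 gives
$$\gamma(2\mathcal C)\ge\tfrac12e^{-A(8\kappa S+2D)}.$$

Suppose $g\in2\mathcal C$. Take $k$ intervals as in the definition of $\|\xi\|_{(k)}$, with endpoints on the grid. Let $x$ be the union of the corresponding segments on which the increment is positive, and $x'$ the union of the rest. Both lie in $\mathcal P_S$. By (8), the sum of the absolute increments is
$$\langle g,\mathbf Fx-\mathbf Fx'\rangle\le8S\le20k.$$
This proves the claim for the seminorm restricted to the grid, with a bound that does not depend on $N$. As $N\to\infty$ along powers of two, the restricted seminorms increase to $\|\xi\|_{(k)}$, by continuity of $\xi$. The lemma follows. ∎

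### 7.2 Putting things together

**Proof of Theorem 2.2:** Theorem 6.1 and Lemma 7.1 give
$$-\ln P_T(421)\le C_1(S+n)+A(8\kappa S+2D)+\ln2.$$
Divide by $T$ and let $T\to\infty$. The terms involving $n$ and $D$ vanish, and (3) and (7) yield
$$\frac{\lambda}{421^2}\le140\,AQ\,(C_1+8A\kappa)\,a\sqrt\lambda.$$
Thus $\lambda\le\Lambda^2a^2$, where $\Lambda=421^2\cdot140\,AQ\,(C_1+8A\kappa)=e^{O(1+\varepsilon)}$.

The number $\Lambda$ does not depend on $L$, so we may now choose $L=6\Lambda$. By (4),
$$\lambda\le\Lambda^2m\,\mathrm{Var}_\mu(F)+\lambda/4.$$
Together with Lemma 3.1, this gives
$$\mathrm{obl}(F)\le9\lambda\le12\Lambda^2m\,\mathrm{Var}_\mu(F).$$
Since $m\le18e^\varepsilon\ln(6\Lambda)$, the factor $12\Lambda^2m$ is $e^{O(1+\varepsilon)}$. ∎

**Proof of Corollary 1.3:** Let $M$ be $\varepsilon$-differentially private on $\mathcal D$. Since $R\varepsilon\le2$, the mechanism $x\mapsto M(Rx)/R$ is $2$-differentially private on $\{0,1\}^n$. By Theorem 1.2, the error of $M$ is at least $R^2e^{-3C}\mathrm{obl}(F)\ge e^{-3C}\mathrm{obl}(F)/\varepsilon^2$. Combine this with (2). ∎

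### 7.3 The restrictions are necessary

Three elementary examples mark the limits of the result. For the $1\times1$ matrix $F=1$, rescaling shows that $\mathrm{err}_\varepsilon(F,\mathbb R)=c_0/\varepsilon^2$, where $c_0$ is an absolute constant. It is positive because the databases $0$ and $1$ cannot be told apart reliably.

**Small entries.** On $\{0,\dots,R\}$, the constant answer $R/2$ has error at most $R^2/4$. So Corollary 1.3 requires $R=\Omega(1/\varepsilon)$.

**Large $\varepsilon$.** Reporting a single bit, flipped with probability $1/(1+e^\varepsilon)$, has error less than $e^{-\varepsilon}$. So the factor in Theorem 1.2 must decay exponentially in $\varepsilon$. The ratio between the real and the binary optimum is unbounded as $\varepsilon$ grows.

**Maximum error.** Let $F$ be the $n\times n$ identity with $n>3$, and let $\varepsilon=1$. On bits, answering $1/2$ to every query has $\ell_\infty$ error $1/2$.

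On $\mathbb R^n$, put $t=\ln(n/3)$, and suppose the expected $\ell_\infty$ error is always at most $t/4$. Then $M(te_i)$ lies in the open cube of side $t$ around $te_i$ with probability at least $1/2$. By privacy, $M(0)$ lies in that cube with probability at least $e^{-t}/2=3/(2n)$. The $n$ cubes are disjoint, which is a contradiction. So for this norm the two models are a factor $\Omega(\log n)$ apart.
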